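\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}

\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{Val}}
\newcommand{\poly}{\mathrm{poly}}

\title{A Universal Stackelberg Strategy for Regular Finitely Repeated Games with Three or More Followers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a Leader who commits to an algorithm for a $T$-round repeated game, after which several Followers, who all know the game, play a subgame perfect equilibrium. Such a Leader faces two obstacles: her optimal value is NP-hard to approximate, and she may not know the payoffs. We show that with three or more Followers she can overcome both. A single polynomial-time algorithm comes within $O(\sqrt{\log T/T})$ of the best per-round payoff available to a fully informed, computationally unbounded Leader. It is given a bound on the size and conditioning of the game, but no payoffs. It observes only the actions played and its own rewards, and it uses no money and no outside communication. The guarantee holds in some equilibrium of every game with rational payoffs that satisfies two generic conditions. It holds in \emph{every} equilibrium if, in addition, two designated Leader actions each leave the Followers a unique one-shot equilibrium payoff. The rate is optimal up to the factor $\sqrt{\log T}$. With two Followers no such algorithm exists, although a polynomial-time Leader who is told the payoffs obtains the same guarantee.
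\end{abstract}

\section{Introduction}

In a Stackelberg game a Leader announces her strategy, and the Followers choose theirs knowing that she will keep to it. When the game is repeated, what she announces is an algorithm, which can react to the history of play.

Collina, Arunachaleswaran and Kearns~\cite{CAK} studied this problem with a finite horizon $T$. For one Follower, they showed that the Leader can efficiently approach the value of a linear program, in which she chooses any distribution over outcomes that gives the Follower at least his threat value. They also identified two obstacles to a more general theory. One is computational: with three players who commit in sequence, the value is NP-hard to approximate. The other is informational: a Leader who has to learn the game can lose a constant fraction of her value, because a patient Follower will imitate a Follower with different payoffs.

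We study one committed Leader facing several Followers who cannot commit and who play a subgame perfect equilibrium. Both obstacles appear in this model too. However, as~\cite{CAK} point out, hardness of the value has to be distinguished from hardness of writing down a good algorithm. We show that the distinction is real even for Leaders who must run in polynomial time. The Leader can make the Followers reveal the payoffs and solve the NP-hard problem for her, even when she uses the answers against all of them.

Our positive results concern \emph{regular} games (Definition~\ref{def:regular}). In these games the payoffs are rational and the Followers' feasible payoff set has full dimension. Moreover, two designated Leader actions admit one-shot equilibria between which no Follower is indifferent. A parameter $R$ quantifies these conditions and bounds the size of the game. The game is \emph{strongly regular} if the equilibrium payoffs under those two actions are unique. Our main results are as follows.

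\begin{itemize}[leftmargin=*]
\item For three or more Followers we give one polynomial-time Leader algorithm whose only inputs are the action sets, $T$ and $R$. In every equilibrium of every strongly regular game, it earns within $\poly(R)\sqrt{\log T/T}$ per round of what any Leader could earn in any equilibrium (Theorem~\ref{thm:main}). In every regular game it does so in some equilibrium, which is the usual convention of breaking ties for the Leader. Her effect on the Followers' stage payoffs may be arbitrarily small, and she need not know its direction.
\item The value that this algorithm attains is NP-hard to approximate, even in strongly regular games whose payoffs are given (Theorem~\ref{thm:hard}). Here it is easier to play almost optimally than to determine what optimal play is worth, unless $\mathrm{P}=\mathrm{NP}$.
\end{itemize}

Three further results show that Theorem~\ref{thm:main} is close to the best possible.

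\begin{itemize}[leftmargin=*]
\item Three Followers are necessary. With two, every uninformed Leader loses $1/4$ per round in some strongly regular game (Theorem~\ref{thm:two}). An informed polynomial-time Leader still obtains our guarantee.
\item A fully informed, unbounded Leader who also selects the equilibrium can be forced to fall $\Omega(1/\sqrt T)$ short of the linear program (Theorem~\ref{thm:rate}). The $1/T$ rate for one Follower therefore does not extend. In the worst-case dependence on $T$, lacking information and computing power costs at most a factor $\sqrt{\log T}$.
\item Regularity alone does not permit a guarantee in every equilibrium (Observation~\ref{obs:unique}).
\end{itemize}

As in~\cite{CAK}, the Followers know the game and optimize exactly, with no limit on their computation. We make no claim about Followers who can themselves commit.

\paragraph{Our Techniques}
The Leader spends the last $\widetilde O(\sqrt T)$ rounds on a \emph{settlement}. She rewards each obedient Follower by letting him choose her action for a while, which lets her enforce a short sequence of outcomes without knowing anyone's preferences. She uses the sequence to run a scoring rule that reveals the payoffs, and then to deliver individual bonuses and fines. In effect she can make transfers of size $\widetilde O(\sqrt T)$ that depend on the true game.

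This information arrives too late to be used directly, and the transfers are far smaller than the $\Theta(T)$ that an early lie could be worth. So the Leader asks for the game again every $\widetilde O(\sqrt T)$ rounds and acts only on the latest answer. At the settlement she fines the author of the last false report. A lie then affects few rounds, and backward induction eliminates the lies one at a time. Each report also contains threat strategies. These are hard to find but easy to evaluate, and a suboptimal threat counts as a lie.

Between reports, the Leader enforces the solution of the linear program by short punishments. Restarting this scheme after each report would lose the optimal rate. Instead she keeps a separate record of promises for every game that has been reported. A period spent under a false report leaves the record for the true game untouched, so the value of a lie stays small even off the equilibrium path.

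\section{Related Work}

Conitzer and Sandholm~\cite{CS} began the computational study of commitment, and Zuo and Tang~\cite{ZT} treated infinitely repeated two-player games. The closest work to ours is~\cite{CAK}, from which we take the algorithmic model and the linear programming benchmark. Their three-player hardness theorem concerns sequential commitments, so it neither implies nor conflicts with our results. In one-shot games with several simultaneous Followers, Coniglio, Gatti and Marchesi~\cite{CGM} show that optimizing against the worst pure equilibrium is NP-hard.

Work on learning to commit usually aims at the one-shot Stackelberg value, and assumes Followers who are myopic~\cite{BBHP,PLHP} or who discount the future~\cite{HLNW}. For a single patient Follower with unknown payoffs, \cite{ACS} replace optimality by Pareto-optimality. Our Followers are fully patient, and our benchmark is the repeated-game value.

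Our elicitation procedure builds on implementation theory. Abreu and Matsushima~\cite{AM} introduced the idea of anchoring the truth by a small incentive and dividing the decision among many reports. Sequential versions that fine the last dissenter are due to Glazer and Perry~\cite{GP} and Glazer and Rubinstein~\cite{GR}. Yamashita~\cite{Yam} lets a principal follow the majority of three or more agents, and two-agent implementation is known to face special obstructions~\cite{DS}. A planner in that literature receives messages and then selects the outcome. Our Leader selects only her own action. She must build the messages, the fines and her control over the outcome from the unknown game itself. Paying a self-interested party for a hard computation is the idea behind rational proofs~\cite{AzM}.

Our punishments follow the pattern of Fudenberg and Maskin~\cite{FM}. Finite-horizon folk theorems were proved by Beno\^it and Krishna~\cite{BK} and by Gossner~\cite{Gos}, whose tests of unobservable mixing serve the same purpose as our scores~\eqref{eq:score}. H\"orner and Takahashi~\cite{HT} found a square-root convergence rate for discounted games. In \emph{known} games, Matsushima~\cite{Mat02,Mat12} showed that small contractual fines can make cooperation the unique equilibrium of a finitely repeated game. Deposits~\cite{SMP} and payments to no-regret learners~\cite{ZFA} have been used for related purposes. We do not claim the principle that small final transfers can control a long game. Our contribution is to exercise this control with no money, no knowledge of the game and polynomial computation, at nearly the optimal rate. Table~\ref{tab} summarizes the picture.

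\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Followers & Long-run value & Informed efficient Leader & Uninformed Leader\\
\midrule
$1$ & polynomial time~\cite{CAK} & $\Theta(1/T)$~\cite{CAK} & $\Omega(1)$~\cite{CAK}\\
$2$ & NP-hard & $\widetilde\Theta(1/\sqrt T)$ & $\Omega(1)$\\
$\ge 3$ & NP-hard & $\widetilde\Theta(1/\sqrt T)$ & $\widetilde\Theta(1/\sqrt T)$, efficiently\\
\bottomrule
\end{tabular}
\caption{The last two columns give the worst-case loss per round against the linear program, as a function of $T$. The last two rows are proved here, for strongly regular games.}
\label{tab}
\end{table}

\section{Notation and Preliminaries}

\begin{definition}[Repeated Game]
Player $0$ is the Leader and players $1,\dots,n$ are the Followers, where $n\ge2$. Player $i$ has a finite action set $A_i$ containing two actions labelled $0$ and $1$. His payoff function $u_i$ is defined on $A=A_0\times\dots\times A_n$ and extended linearly to distributions. The game is played for $T\ge2$ rounds, the realized action profile is public after each round, and payoffs are summed.
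\end{definition}

We assume that no $u_i$ is constant and normalize each to have minimum $0$ and maximum $1$. This changes no one's incentives.

\begin{definition}[GPAs and Equilibria]
A Leader Game Playing Algorithm (GPA) maps the past action profiles and the Leader's own past rewards to a mixed action. The game and the GPA are common knowledge among the Followers. An \emph{equilibrium} is a subgame perfect equilibrium, in behavior strategies, of the resulting finite game among the Followers. We write $\val_T^+$ for the supremum over GPAs of the Leader's expected average payoff in her best equilibrium, and $\val_T^-$ for the same supremum using her worst equilibrium.
\end{definition}

The GPAs in these suprema may be tailored to the game and need not be efficient.

\begin{definition}[Regular Games]\label{def:regular}
For an integer $R$, a game is \emph{$R$-regular} if:
\begin{enumerate}[label=(R\arabic*),leftmargin=*]
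\item $|A|\le R$, and the values of each $u_i$ are multiples of $1/Q_i$ for some integer $Q_i\le R$;
\item the convex hull of $\{(u_1(a),\dots,u_n(a)):a\in A\}$ contains an axis-parallel cube of side $1/R$;
\item for $s=0,1$, the one-shot game among the Followers in which the Leader plays $s$ has a Nash equilibrium with Follower payoff vector $d^s$, such that $|d_i^0-d_i^1|\ge1/R$ for every Follower $i$.
\end{enumerate}
It is \emph{strongly $R$-regular} if, in addition, each $d^s$ is the only Nash equilibrium payoff vector of its game.
\end{definition}

Condition (R1) is a granularity assumption like that of~\cite{CAK}. Outside a lower-dimensional set of payoff tables, (R2) and (R3) hold for large enough $R$. Indeed, their failure for all $R$ is a semialgebraic condition with empty interior: (R2) fails only if the Followers' payoff functions satisfy an affine relation, and (R3) can be restored by adding small constants to their payoffs under Leader action $1$. Strong regularity is a real restriction. It holds, for example, in regular games where the two one-shot games are solvable by iterated strict dominance.

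We write $\Theta$ for the finite set of normalized functions $A\to[0,1]$ whose values are multiples of $1/Q$ for some $Q\le R$. Thus $u=(u_0,\dots,u_n)\in\Theta^{n+1}$.

Followers communicate through their actions. When Follower $i$ \emph{sends a message}, the Leader plays $0$ for a fixed number of rounds. She reads his action $0$ as the bit $0$ and any other action as the bit $1$. Malformed strings are decoded as a fixed valid message. Only one Follower sends at a time.

\begin{lemma}\label{lem:message}
Fix an equilibrium and a history at which Follower $i$ begins a message. Let $M$ be a nonempty set of strings and $x$ a number. Suppose that at every continuation of this history to the end of the message, his expected total payoff is greater than $x$ if the string lies in $M$, and less than $x$ otherwise. Then he sends a string in $M$ with probability one.
\end{lemma}

\begin{proof}
While his bits form a prefix of a string in $M$, he can secure more than $x$ by completing that string. An action after which they form no such prefix yields less than $x$, so it is not played.
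\end{proof}

\subsection{An Example with a Weak Leader}

Three Followers each decide whether to contribute to a public good, so $a_i\in\{0,1\}$. Before normalization, Follower $i$ receives
\[
\tfrac12(a_1+a_2+a_3)-a_i+\varepsilon a_0,
\]
where $a_0\in\{0,1\}$ and $\varepsilon\ne0$ is a small rational. The Leader receives the fraction who contribute. Not contributing is strictly dominant, so her one-shot Stackelberg value is $0$. The game is strongly $R$-regular for some $R$ depending on $\varepsilon$. By Theorem~\ref{thm:main}, in every equilibrium against our GPA, everyone contributes in all but $O(\sqrt{T\log T})$ rounds. The GPA is told neither the sign of $\varepsilon$ nor that the game concerns a public good.

\section{An Algorithm for Approximate Stackelberg Equilibrium in Unknown Games}

The \emph{threat value} of Follower $i$ is $v_i=\min_{\alpha}\max_{a_i}u_i(a_i,\alpha)$, where $\alpha$ ranges over profiles of independent mixed actions of all the other players, including the Leader. Our benchmark is
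\[
\opt=\max\{u_0(\mu):\mu\in\Delta(A),\ u_i(\mu)\ge v_i\text{ for }i=1,\dots,n\}.
\]

\begin{theorem}\label{thm:main}
There is a Leader GPA that takes as input only the action sets, $T$ and $R$, runs in time $\poly(R,T)$, and has the following properties when $n\ge3$.
\begin{enumerate}[(a)]
\item In every $R$-regular game, some equilibrium gives the Leader an average payoff of at least
\[
\opt-\poly(R)\sqrt{\frac{\log T}{T}}.
\]
\item In every strongly $R$-regular game, every equilibrium does so.
\end{enumerate}
If the payoff functions are added to the input, the same holds for $n=2$.
\end{theorem}

The input $R$ can be removed by running the GPA with $R=\lceil\log T\rceil$. For each fixed regular game the conclusions then hold for all large $T$, with loss $\poly(\log T)/\sqrt T$.

We first check that $\opt$ is an upper bound. We then construct the settlement, describe the rest of the GPA, and analyze its equilibria.

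\subsection{An LP Upper Bound}

\begin{lemma}\label{lem:upper}
The linear program is feasible, and $\val_T^-\le\val_T^+\le\opt$ for every $T$.
\end{lemma}

\begin{proof}
Fix a GPA and an equilibrium, which exists by backward induction. At each history the other players randomize independently, so Follower $i$ has an action worth at least $v_i$ in that round. His equilibrium payoff is therefore at least $Tv_i$. Hence the expected empirical distribution of play is feasible, and its objective value is the Leader's average payoff.
\end{proof}

Distributions are turned into sequences by the following lemma, proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:round}
Given $\mu\in\Delta(A)$ and $m$, one can efficiently construct a sequence of $m$ profiles, the \emph{rounding} of $\mu$, with the following property. For every $t\le m$ and every $f:A\to[0,1]$, the sum of $f$ over the last $t$ profiles is within $|A|$ of $tf(\mu)$.
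\end{lemma}

\subsection{The Settlement}

Fix an $R$-regular game and vectors $d^0,d^1$ as in (R3). The GPA ends with the following procedure, which \emph{forces} $m$ rounds of play.

In each of $m$ rounds the Leader prescribes a profile, which may depend on the history, and plays her part of it. A Follower is \emph{clean} as long as he has played his part in all of these rounds so far. Next comes one voting round, in which each Follower's action is read as a bit. The game ends with $n$ \emph{slots} of $2R(m+2)$ rounds each. If Follower $i$ is clean, the Leader plays the action he voted for throughout slot $i$. Otherwise she plays $0$ in the first half of slot $i$ and $1$ in the second half.

Call an equilibrium \emph{steady} if, at every history where the slots begin, the Followers' continuation payoff is $t_0d^0+t_1d^1$, where $t_s$ is the number of slot rounds in which the Leader will play $s$.

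\begin{lemma}\label{lem:steady}
A steady equilibrium exists. If the game is strongly regular, every equilibrium is steady.
\end{lemma}

\begin{proof}
The Leader's actions in the slots do not depend on play in the slots. So playing the one-shot equilibria from (R3) after every history is an equilibrium of each slot subgame. Backward induction extends it to the whole game.

Now assume strong regularity, and go backward through the slot rounds of any equilibrium. By induction the continuation payoffs do not depend on the current actions. The current play is then a one-shot equilibrium, which pays $d^s$.
\end{proof}

Both parts of Theorem~\ref{thm:main} will thus follow from a guarantee for all steady equilibria.

\begin{lemma}\label{lem:force}
In a steady equilibrium, from any history at which the forcing procedure begins, all $m$ prescriptions are followed. Each Follower's payoff from the slots is a constant depending only on $d^0,d^1,R$ and $m$.
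\end{lemma}

\begin{proof}
A clean Follower's vote affects only the voting round and his own slot. Voting for the $s$ with larger $d_i^s$ gains at least $2(m+2)$ in the slot and costs at most $1$, so he does so.

We show by backward induction that clean Followers stay clean. Fix a round, a clean Follower $i$, and the actions of the others in that round. By induction, $i$'s action does not affect which other Followers finish clean, so it does not affect their slots. If he obeys, he finishes clean and gains at least $R(m+2)|d_i^0-d_i^1|\ge m+2$ in his own slot. At most $m+1$ rounds remain before the slots, so obeying is strictly better.
\end{proof}

To learn the payoffs we use the spherical scoring rule, paid in outcomes of the game. The estimate is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:score}
There is an explicit map $\lambda:\Theta\to\Delta(A)$ such that $f(\lambda(f))-f(\lambda(g))\ge 1/(64R^6)$ for all distinct $f,g\in\Theta$.
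\end{lemma}

Let $\ell_0=\poly(R)$ bits suffice to encode an element of $\Theta$, and put
\[
D=n\ell_0+(n+1)R+1.
\]
Note that $R+2\le D\le\poly(R)$. The next lemma says that the Leader can make any bounded transfers, up to error $D$, as a function of the true game.

\begin{lemma}[Settlement]\label{lem:settle}
Let $Y$ be a positive integer and $y:\Theta^{n+1}\to[-Y,Y]^n$. There is a Leader procedure for the last $E\le\poly(R)\,Y$ rounds such that, in every steady equilibrium, Follower $i$'s expected payoff from these rounds is within $D$ of $\kappa_i+y_i(u)$. Neither $E$ nor the constants $\kappa_i$ depend on the function $y$. The procedure is not given $u$, evaluates $y$ once, and otherwise takes time $\poly(R,Y)$.
\end{lemma}

\begin{proof}
Put $m_2=2RY$ and $m_1=64R^6(m_2+2D+1)$. Followers $1,\dots,n$ in turn send messages $\theta_1,\dots,\theta_n\in\Theta$. The Leader then forces the following $m=|A|+nm_1+m_2$ rounds.
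\begin{enumerate}
\item Every profile is played once. Her rewards define $\theta_0$. If anyone disobeys, she lets $\theta_0$ be a fixed element of $\Theta$.
\item For each Follower $j$, the rounding of $\lambda(\theta_j)$ of length $m_1$ is played.
\item The rounding of length $m_2$ of a distribution $\nu$ is played, where
\[
\theta_i(\nu)=p_i(\theta)+y_i(\theta)/m_2\qquad(i=1,\dots,n).
\]
Here $p(\theta)$ is the center of a cube as in (R2) for the reported payoffs, chosen as a function of $\theta$ alone. If there is no such cube, $\nu$ is uniform.
\end{enumerate}
Since $|y_i|/m_2\le1/(2R)$, the target in step 3 lies in the cube, so $\nu$ exists. The cube has $2^n\le R$ corners, so $p(\theta)$ and $\nu$ can be found by linear programs of polynomial size. The total length is $E=n\ell_0+m+1+2nR(m+2)$.

By Lemma~\ref{lem:force} the prescriptions are followed whatever messages are sent, so $\theta_0=u_0$. By Lemma~\ref{lem:round}, Follower $i$'s payoff from the procedure is a constant plus
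\[
m_1\sum_{j=1}^n u_i(\lambda(\theta_j))+m_2\,u_i(\nu),
\]
up to an error of at most $D$ from the messages, the roundings and the vote.

We show that $\theta_i=u_i$ after any earlier messages, by downward induction on $i$. Later Followers are truthful whatever $i$ sends. By Lemma~\ref{lem:score}, a false message lowers the term $j=i$ by at least $m_2+2D+1$. It changes the last term by at most $m_2$ and the error by at most $2D$. So Lemma~\ref{lem:message} applies. Hence $\theta=u$, and $m_2u_i(\nu)=m_2p_i(u)+y_i(u)$.
\end{proof}

\subsection{Construction of the GPA}

Logarithms are to base $2$. Set
\[
N=\lceil\sqrt{T\log T}\,\rceil,\qquad K=\lceil T/N\rceil,\qquad \delta=\frac{(2n+3)D}{N},\qquad W=\delta(T+N)+2N.
\]

\paragraph{Reports and claims.}
Let $q$ be the least power of two with $q\ge RN$. A \emph{threat list} $\alpha$ specifies, for each Follower $i$, mixed actions $\alpha^i=(\alpha^i_j)_{j\ne i}$ for all the other players, with probabilities that are multiples of $1/q$. For $\theta\in\Theta^{n+1}$, let $w_i(\theta,\alpha)$ be $\max_{a_i}\theta_i(a_i,\alpha^i)$, rounded up to a multiple of $1/N$.

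A \emph{report} is a pair $(\theta,\alpha)$, and its \emph{claim} is $(\theta,w(\theta,\alpha))$. Reports and threat lists are sent as messages of length $\ell\le\poly(R)\log T$.

Let $w_i^*=\min_\alpha w_i(u,\alpha)$. The \emph{true claim} is $c^*=(u,w^*)$. A report is \emph{true} if its claim is $c^*$, and \emph{false} otherwise. True reports exist because the profiles $\alpha^i$ are chosen separately. Rounding an optimal threat to multiples of $1/q$ changes it in total variation by at most $\sum_j|A_j|/q\le|A|/q\le1/N$. Therefore
\begin{equation}\label{eq:w}
w_i^*\le v_i+2/N.
\end{equation}
The Leader never has to search for $c^*$.

\paragraph{Plans.}
The GPA has $H$ \emph{play rounds}, where $H$ is fixed below. All other rounds before the settlement are \emph{talk rounds}. For a claim $c=(\theta,w)$ let
\[
P_c=\{\mu\in\Delta(A):\theta_i(\mu)\ge w_i-2/N\text{ for }i=1,\dots,n\},
\]
replaced by $\Delta(A)$ if this set is empty. Using a fixed LP algorithm, choose $\mu^0\in P_c$ maximizing $\theta_0$, and for each Follower $i$ choose $\mu^i\in P_c$ minimizing $\theta_i$. Put $z_i=\theta_i(\mu^i)$. The \emph{plan} $\pi^k$ is the rounding of $\mu^k$ of length $H$. It prescribes its $\tau$-th profile for the $\tau$-th play round. All of these objects depend only on $c$.

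\paragraph{Scores.}
Given a report $(\theta,\alpha)$ and a Follower $i$, define for each player $j\ne i$
\begin{equation}\label{eq:score}
\Delta^i_j(a)=\theta_i(a_i,a_{\le j},\alpha^i_{>j})-\theta_i(a_i,a_{<j},\alpha^i_{\ge j}),
\end{equation}
where the index ranges omit $i$ and include the Leader. These scores lie in $[-1,1]$ and telescope:
\begin{equation}\label{eq:tel}
\theta_i(a)=\theta_i(a_i,\alpha^i)+\sum_{j\ne i}\Delta^i_j(a).
\end{equation}
If player $j$ draws $a_j$ from $\alpha^i_j$, then $\Delta^i_j$ has mean zero whatever the others do in that round.

\paragraph{The main phase.}
The Leader keeps a \emph{ledger} with an entry $(k,b)$ for each claim. The entry consists of a plan index $k\in\{0,\dots,n\}$ and a vector of bonuses $b\in\mathbb R^n$. Every entry starts at $(0,(W,\dots,W))$, and only entries that have changed are stored. She repeats the following \emph{epoch} until the $H$ play rounds are used up.

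\begin{enumerate}[label=\textbf{Step \arabic*.},leftmargin=*]
\item Followers $1,2,3$ in turn send reports. If the first two claims agree, she adopts the first report. Otherwise she adopts the third. For the rest of the epoch, the plans, scores and ledger entry $(k,b)$ are those of the adopted report $(\theta,\alpha)$ and its claim.
\item For $N$ play rounds, or until none remain, she plays her part of $\pi^k$. If no Follower departs from $\pi^k$, the epoch ends. As soon as some do, she goes to Step 3, with $i$ the least index among them and $t$ the number of play rounds left.
\item For $\min(N,t)$ play rounds she draws her action from $\alpha^i_0$, using fresh coins. She then replaces the entry by $(i,b')$, where
\[
b'_i=\delta t,\qquad b'_j=W-\sum_a\bigl(\theta_j(a)-z_j+\Delta^i_j(a)\bigr)\quad\text{for Followers }j\ne i.
\]
The sum runs over the rounds of this step, with $a$ the profile played. The epoch ends.
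\end{enumerate}

When $n=2$ and $u$ is given, only Step 1 changes. The two Followers send reports in which $\theta$ is taken to be $u$, and the Leader adopts the one with smaller $\sum_jw_j$, preferring the first in a tie. In both versions,
\begin{equation}\label{eq:major}
\text{if at most one report in an epoch is false, then the adopted report is true.}
\end{equation}

Each epoch has at most $2N$ play rounds, and each but the last has at least $N$. So there are at most $K$ epochs. All bonuses lie in $[0,W+2N]$. Moreover, at any Step 2 round with $t$ play rounds left, counting the current one, the entry in use satisfies
\begin{equation}\label{eq:inv}
b_j\ge\delta(t+N)\qquad\text{for every Follower }j.
\end{equation}
Indeed, either $b_j\ge W-2N=\delta(T+N)$, or $b_j=\delta t_0$ was set by an earlier Step 3 that began with $t_0\ge t+N$ play rounds left.

\paragraph{The closing phase.}
The Leader inserts idle talk rounds, in which she plays $0$, so that the total number of talk rounds will be exactly $L=(3K+2)\ell$. Then Follower 1 sends a threat list $\alpha(1)$, and after him Follower 2 sends a threat list $\alpha(2)$.

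\paragraph{The transfers.}
For a claim $c$, let $b_i(c)$ be Follower $i$'s bonus in its ledger entry. Define his \emph{fine} relative to $c$, counting the reports of the main phase, by
\[
\phi_i(c)=3D\cdot\#\{\text{reports by $i$ with claim}\ne c\}+4N\cdot\mathbf 1[\text{$i$ sent the last report with claim}\ne c].
\]
For $\theta\in\Theta^{n+1}$, put $c_1=(\theta,w(\theta,\alpha(2)))$, and put $c_i=(\theta,w(\theta,\alpha(1)))$ for $i\ge2$. Thus no Follower is judged against his own closing list. The Leader ends the game with the settlement of Lemma~\ref{lem:settle} for
\[
y_i(\theta)=b_i(c_i)-\phi_i(c_i)-\sum_{\text{talk rounds}}\theta_i(a)-3DN\sum_{j=1}^nw_j(\theta,\alpha(i)),
\]
where the last term is omitted for $i\ge3$. The third term cancels whatever was earned while talking.

These transfers are bounded in absolute value by $Y=\lceil W+6N+3DK+L+3DNn\rceil$. This determines the length $E$ of the settlement, and we set $H=T-L-E$. By the choice of $N$,
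\begin{equation}\label{eq:overhead}
L+E\le\poly(R)\sqrt{T\log T}.
\end{equation}
If $H\le0$ the bound in Theorem~\ref{thm:main} is trivial and the Leader can play arbitrarily, so assume $H\ge1$. The GPA only evaluates reports, solves linear programs of polynomial size, rounds distributions, and stores at most $K$ ledger entries. It therefore runs in time $\poly(R,T)$.

\subsection{Analysis of the Equilibria}

Fix a steady equilibrium. From now on the plans, the numbers $z_i$, the entry $(k,b)$ and the fines $\phi_i$ are those of the true claim $c^*$.

\begin{lemma}\label{lem:close}
There are constants $C_i$ such that, at every history that ends the main phase, Follower $i$'s expected total payoff is within $D$ of
\[
C_i+\sum_{\text{play rounds}}(u_i(a)-z_i)+b_i-\phi_i.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:settle}, the settlement pays $\kappa_i+y_i(u)$ up to error $D$. So the payoffs from the talk rounds cancel.

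Apart from this error, Follower 2's closing message affects his total only through $-3DN\sum_jw_j(u,\alpha(2))$. Any list with $w(u,\alpha(2))\ne w^*$ lowers this term by at least $3D$. By Lemma~\ref{lem:message} he sends a list attaining $w^*$, after any history. Then $c_1=c^*$ whatever Follower 1 sends, and the same argument applies to Follower 1. Hence $c_i=c^*$ for all $i$, and the last term of $y_i(u)$ is constant.
\end{proof}

By~\eqref{eq:w}, $P_{c^*}$ contains the feasible set of the linear program. Hence
\begin{equation}\label{eq:true}
u_0(\mu^0)\ge\opt,\qquad w_i^*\le z_i+2/N,\qquad u_i(\mu^k)\ge z_i\quad\text{for all Followers $i$ and all $k$}.
\end{equation}
Let $S_i^k(t)$ be the sum of $u_i-z_i$ over the last $t$ profiles of $\pi^k$. Lemma~\ref{lem:round} gives
\begin{equation}\label{eq:S}
S_i^k(t)\ge-R\qquad\text{and}\qquad S_i^i(t)\le R.
\end{equation}

At a history in the main phase, let $U_i$ be Follower $i$'s expected total payoff, less $C_i$ and less the sum of $u_i-z_i$ over the play rounds already completed. Let $\phi_i$ be his fine for the reports sent so far.

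Consider a history with $t$ play rounds left and entry $(k,b)$. Call it \emph{obedient} if, with probability one, all later reports are true, the remaining play rounds follow $\pi^k$, and the entry does not change. By Lemma~\ref{lem:close}, at an obedient history
\begin{equation}\label{eq:value}
\bigl|U_i-\bigl(S_i^k(t)+b_i-\phi_i\bigr)\bigr|\le D.
\end{equation}

\begin{lemma}\label{lem:induct}
The following hold for all $t$, on and off the equilibrium path.
\begin{itemize}
\item[$(A_t)$] Every history at which an epoch begins with $t$ play rounds left is obedient. For $t=0$ this refers to the end of the main phase.
\item[$(B_t)$] In an epoch that has adopted a true report, every history just before a Step 2 round with $t\ge1$ play rounds left is obedient.
\end{itemize}
\end{lemma}

\begin{proof}
Statement $(A_0)$ is trivial. Let $t\ge1$ and assume both statements for smaller values.

\medskip\noindent\emph{Punishments are carried out.}
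Suppose that, under a true report, Step 3 begins against Follower $i$ with $t-1$ play rounds left. Let $t'$ play rounds remain when it ends, and let $X_j$ be the sum of $\Delta^i_j$ over this step.

For a Follower $j\ne i$, the new bonus $b'_j$ cancels his payoffs from the step. So by $(A_{t'})$ and~\eqref{eq:value}, whatever happens during the step, his payoff from its start is within $D$ of
\[
S_j^i(t')+W-\phi_j-X_j.
\]
He can make $\E X_j=0$ by playing $\alpha^i_j$ throughout the step. In equilibrium, at the start of the step, we therefore have $U_j\ge S_j^i(t')+W-\phi_j-D$. This yields
\begin{equation}\label{eq:punisher}
\E X_j\le2D\qquad\text{and}\qquad U_j\ge W-R-D-\phi_j.
\end{equation}

For the Leader, $\E X_0=0$. Also $u_i(a_i,\alpha^i)\le w_i^*\le z_i+2/N$ for every $a_i$. By~\eqref{eq:tel}, the expected sum of $u_i-z_i$ over the step is at most $2+2(n-1)D$. Using $(A_{t'})$, \eqref{eq:S} and $R+2\le D$, we get
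\begin{equation}\label{eq:punished}
U_i\le2+2(n-1)D+R+\delta(t-1)-\phi_i+D\le\delta t+2nD-\phi_i.
\end{equation}

\medskip\noindent\emph{Proof of $(B_t)$.}
We show by induction on $i$ that Follower $i$ obeys in the current round. Suppose that all Followers of lower index obey with probability one. If $i$ disobeys, he is the one punished. By~\eqref{eq:punished} he gets at most
\[
1+\delta t+2nD-\phi_i.
\]
If he obeys, there are two possibilities. If everyone obeys, the next history is obedient by $(B_{t-1})$ or $(A_{t-1})$, and we apply \eqref{eq:inv}, \eqref{eq:S} and~\eqref{eq:value}. Otherwise another Follower is punished, and we apply~\eqref{eq:punisher} and $W\ge\delta(t+N)$. In both cases he gets at least
\[
-1+\delta(t+N)-R-D-\phi_i.
\]
The second quantity exceeds the first by $\delta N-(2n+1)D-R-2\ge D$. So he obeys. All Followers therefore obey, the next history is obedient, and $(B_t)$ follows.

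\medskip\noindent\emph{Proof of $(A_t)$.}
Let $V_i=S_i^k(t)+b_i$, and consider any history at the end of Step 1. If the adopted report is true, $(B_t)$ shows that $U_i$ is within $D$ of $V_i-\phi_i$. If it is false, the epoch lasts at most $2N$ play rounds and leaves the entry of $c^*$ unchanged. The history at its end is obedient by induction. So in either case $U_i$ is within $2N+D$ of $V_i-\phi_i$.

We show that each reporter sends a true report after any earlier messages, going backward through the reporters of this epoch. Consider reporter $i$, and let $\phi$ be his fine before he reports. All later reports will be true.
\begin{itemize}[leftmargin=*]
\item Suppose that no report so far is false, or that the most recent false report is someone else's. A true report leaves his fine at $\phi$ and gives him at least $V_i-\phi-2N-D$. A false report raises his fine by $3D+4N$ and gives him at most $V_i-\phi-2N-2D$.
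\item Suppose that the most recent false report is his own. It was sent in an earlier epoch, so all other reports in this epoch are true. By~\eqref{eq:major}, the adopted report is true whatever he sends. A true report gives him at least $V_i-\phi-D$. A false report raises his fine by $3D$ and gives him at most $V_i-\phi-2D$.
\end{itemize}
In both cases Lemma~\ref{lem:message} shows that his report is true. So a true report is adopted, and $(B_t)$ gives $(A_t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By $(A_H)$, in every steady equilibrium the play rounds follow the plan $\pi^0$ of the true claim. By Lemma~\ref{lem:round} and~\eqref{eq:true}, the Leader's total payoff is at least
\[
H\cdot\opt-R\ge T\cdot\opt-(L+E)-R.
\]
Now apply~\eqref{eq:overhead} and Lemma~\ref{lem:steady}. The analysis used the adoption rule only through~\eqref{eq:major}, so it also covers the informed Leader with $n=2$.
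\end{proof}

\section{Hardness and Lower Bounds}

\subsection{Hardness of Computing the Stackelberg Value}

We use the following result of Hansen, Hansen, Miltersen and S{\o}rensen~\cite[Theorem 1]{HHMS}, which sharpens one of Borgs et al.~\cite{BCI}. It is NP-hard to approximate within $1/m$ the threat value of a player in an $m\times m\times m$ game with payoffs in $\{0,1\}$.

\begin{theorem}\label{thm:hard}
Fix $n\ge2$. Given a strongly $R$-regular game, with $R$ and $T$ in unary, it is NP-hard to approximate either $\val_T^+$ or $\val_T^-$ within $1/(4R)$.
\end{theorem}

\begin{proof}
Let $g(a_0,a_1,a_2)\in\{0,1\}$ be the payoff of player 2 in an $m\times m\times m$ game, and let $v$ be his threat value. We may assume that $g$ is not constant.

Followers 1 and 2 keep their actions, and every other Follower has two actions that affect nothing. The Leader has her $m$ original actions and a new action for each $s\in\{0,1\}^n$. Under an original action, $u_2=g/2$ and the other Followers receive $0$. Under $s$, we set $u_2=(1+s_2)/2$, and $u_j=s_j$ for each other Follower $j$. Finally, $u_0=1-u_2$. With the all-zeros and all-ones vectors as the designated actions, the game is strongly $R$-regular for $R=|A|=\poly(m)$.

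A new action never pays Follower 2 less than an original one, so $v_2=v/2$. All other threat values are $0$. An optimal threat against Follower 2, together with his best response, is feasible for the linear program. Hence $\opt=1-v/2$.

By Theorem~\ref{thm:main} and Lemma~\ref{lem:upper}, both values are within $1/(4m)$ of $\opt$ for some $T=\poly(m)$. Since $R\ge m$, an estimate within $1/(4R)$ determines $v$ within $1/m$.
\end{proof}

This is consistent with Theorem~\ref{thm:main} because the Followers supply the threats. The Leader only evaluates them.

\subsection{Separation between Two and Three Followers}

\begin{theorem}\label{thm:two}
There are two strongly $16$-regular games with two Followers, with the same action sets, the same Leader payoffs and $\opt=1$, such that the following holds. For every $T$ and every GPA, in one of the two games every equilibrium gives the Leader an average payoff of at most $3/4$.
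\end{theorem}

\begin{proof}
The Leader chooses $(s,e)\in\{0,1\}^2$, and her designated actions are $(0,0)$ and $(1,1)$. Each Follower chooses \emph{in} or \emph{out}. The Leader receives $1$ if $e=0$ and both are in, and $0$ otherwise. The Followers' payoffs are
\begin{align*}
G:&\quad u_1=s, & u_2&=\tfrac12\bigl(1+e-\mathbf 1[s=1,\ a_2=\text{in}]\bigr),\\
G':&\quad u_2=1-s, & u_1&=\tfrac12\bigl(1+e-\mathbf 1[s=0,\ a_1=\text{in}]\bigr).
\end{align*}
The unique equilibrium payoffs under the designated actions are $(0,\frac12)$ and $(1,1)$ in $G$, and $(\frac12,1)$ and $(1,0)$ in $G'$. Both feasible sets contain a square of side $\frac12$. The threat values are $(0,\frac12)$ in $G$ and $(\frac12,0)$ in $G'$. Both games have $\opt=1$: let $e=0$ and both Followers be in, with $s=0$ in $G$ and $s=1$ in $G'$.

A GPA behaves identically in the two games. Fix one, and consider the finite zero-sum game in which Follower 1 maximizes and Follower 2 minimizes the expected frequency of $s=1$. Let $\omega$ be its value.

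Suppose $\omega\ge\frac12$. Take an equilibrium in $G$ with Leader payoff $x$, and write $\Pr$ for expected frequencies. Follower 1 can guarantee $\omega$, so $\Pr[s=1]\ge\frac12$. Follower 2 can guarantee $\frac12$, so $\Pr[e=1]\ge\Pr[s=1,\ a_2=\text{in}]$. Therefore
\[
1-x\ \ge\ \Pr[e=1]\ \ge\ \Pr[s=1]-\Pr[a_2=\text{out}]\ \ge\ \tfrac12-(1-x),
\]
and $x\le\frac34$. If $\omega\le\frac12$, the symmetric argument applies to $G'$.
\end{proof}

\subsection{Inevitability of the Square-Root Loss}

\begin{theorem}\label{thm:rate}
For every $n\ge2$ there is a strongly regular game in which $\val_T^+\le\opt-\frac1{6\sqrt T}$ for all $T$.
\end{theorem}

\begin{proof}
First let $n=2$. The Leader has actions $P,C,B$, Follower 1 has actions $0,1$, and Follower 2 chooses \emph{in} or \emph{out}. Before normalization, the Followers' payoffs $(u_1,u_2)$ are
\[
\begin{array}{c|ccc}
 & P & C & B\\\hline
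\text{in} & (0,-1) & (a_1,0) & (2,1)\\
\text{out} & (1,0) & (1,0) & (1,0)
\end{array}
\]
and $u_0=1-u_1/2$. The feasible set has full dimension. The designated actions $P$ and $B$ have unique equilibrium payoffs $(1,0)$ and $(2,1)$. Both threat values are $0$, so the profile $(C,0,\text{in})$ shows that $\opt=1$.

For $n>2$, add a bit to the Leader's action for each further Follower. That bit is his payoff, and his own actions affect nothing. The designated actions are $P$ with all bits $0$ and $B$ with all bits $1$. The argument below is unchanged.

We show by induction on $T\ge0$ that Follower 1's total payoff is at least $\sqrt T/3$ for every GPA and every equilibrium. This implies the theorem. The case $T=0$ is trivial. Suppose that for some $T\ge1$ his total is $x<\sqrt T/3$, and let $p_k$ be the probability of $(P,\text{in})$ in round $k$.

At every profile, $u_1-u_2\ge\mathbf 1[P,\text{in}]$. Follower 2's total is at least $0$. Hence $\sum_kp_k\le x$.

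At any history before round $k$, Follower 1 can play action $1$, which pays at least $1$ unless $(P,\text{in})$ occurs. Whatever happens in that round, the continuation is an equilibrium against some GPA for $T-k$ rounds. By induction it pays him at least $\sqrt{T-k}/3$. His earlier payoffs are nonnegative, so
\[
x\ge1-p_k+\tfrac13\sqrt{T-k}.
\]
Since $\sqrt T-\sqrt{T-k}\le k/\sqrt T$, this gives $p_k\ge1-k/(3\sqrt T)$. So $p_k\ge\frac13$ for all $k\le\lceil\sqrt T\rceil$. Then $\sum_kp_k\ge\sqrt T/3>x$, a contradiction.
\end{proof}

Finally, the uniqueness assumption cannot simply be dropped from Theorem~\ref{thm:main}(b).

\begin{observation}\label{obs:unique}
There is a regular game with three Followers in which $\opt=1$ and $\val_T^-=0$ for every $T$.
\end{observation}

\begin{proof}
The Leader chooses $s\in\{0,1\}^3$, and each Follower chooses $0$ or $1$. If at least two Followers choose $1$, then $u_0=1$ and $u_i=s_i$. Otherwise all payoffs are $0$. The game is regular, using the designated actions $000$ and $111$ and the equilibrium in which all Followers choose $1$. All threat values are $0$, so $\opt=1$. Against any GPA, it is an equilibrium for all Followers to choose $0$ after every history, since no unilateral deviation changes any payoff.
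\end{proof}

\appendix

\section{Proofs from Section 4}\label{app}

\subsection{Proof of Lemma~\ref{lem:round}}

Build the sequence from its end. Let $n_t(a)$ count the occurrences of $a$ among the last $t$ profiles. At step $t$, choose a profile maximizing $t\mu(a)-n_{t-1}(a)$. These numbers sum to $1$, so the maximum is positive. By induction, $n_t(a)-t\mu(a)<1$ for every $a$ and $t$.

The differences $n_t(a)-t\mu(a)$ sum to zero, so their positive parts and their negative parts each total at most $|A|$. For $f:A\to[0,1]$ this gives $\bigl|\sum_a(n_t(a)-t\mu(a))f(a)\bigr|\le|A|$. \qed

\subsection{Proof of Lemma~\ref{lem:score}}

Let $f^\circ$ be $f$ minus its mean over $A$. Since $f$ has minimum $0$ and maximum $1$, we have $\frac12\le\|f^\circ\|_2\le\sqrt R$. Put
\[
e_f=\frac{f^\circ}{\|f^\circ\|_2},\qquad\lambda(f)(a)=\frac{1+e_f(a)}{|A|}.
\]
This is a distribution. Its entries involve a single square root of a rational number, so the comparisons in Lemma~\ref{lem:round} can be made exactly in polynomial time. Since $e_f$ and $e_g$ are unit vectors whose entries sum to zero,
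\[
f(\lambda(f))-f(\lambda(g))=\frac{\langle f^\circ,e_f-e_g\rangle}{|A|}=\frac{\|f^\circ\|_2\,\|e_f-e_g\|_2^2}{2|A|}\ge\frac{\xi^2}{4R},
\]
where $\xi=\|e_f-e_g\|_\infty$.

It remains to bound $\xi$. Let $r_f=\max e_f-\min e_f=1/\|f^\circ\|_2\ge1/\sqrt R$. Then $r_ff=e_f-\min e_f$, and likewise for $g$. So $\|r_ff-r_gg\|_\infty\le2\xi$ and $|r_f-r_g|\le2\xi$, which gives $r_f\|f-g\|_\infty\le4\xi$. Distinct elements of $\Theta$ differ somewhere by at least $1/R^2$. Hence $\xi\ge1/(4R^{5/2})$, and $\xi^2/(4R)\ge1/(64R^6)$. \qed

\end{document}
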